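# A SQUARE-ROOT LAW FOR ZEROTH-ORDER RIEMANNIAN OPTIMIZATION IN WIDE LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Forward-only fine-tuning can impose low rank on each random perturbation, through a pair of LoRA factors, or on the accumulated update as a point of the fixed-rank manifold. Zeroth-order Riemannian gradient descent (ZO-RGD) takes the third route. We determine what this choice gains in wide layers. First, for every loss and over a horizon nearly linear in the width, the random steps equalize the singular values of the update. The method then reduces to zeroth-order LoRA with a scalar step size, which is a cube-root version of AdaGrad-Norm. Second, this step size takes the square root of the iteration count. Suppose the loss depends on an unknown $k\times k$ block of a layer of polynomially larger width. With learning rate $\eta\le k^{-2}/\mathrm{polylog}(k)$, unmodified ZO-RGD reaches an approximate second-order stationary point in $\widetilde O(\eta^{-1/2})$ steps, independently of the width. No injected noise or trajectory assumption is needed. For strongly convex losses below the sharp threshold for spurious minima, it finds the low-rank minimizer to any fixed accuracy with $\widetilde O(k)$ function values. This is optimal up to logarithms, whereas MeZO, LOZO and all other methods with oblivious directions need $\Omega(k^2)$.

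## 1 INTRODUCTION

Zeroth-order (ZO) methods fine-tune large language models from loss values alone (Malladi et al., 2023), and many of them use low-rank structure. LOZO draws low-rank perturbations and lets their sum have any rank (Chen et al., 2025). ZO-LoRA perturbs the factors of an update $PQ^\top$ (Hu et al., 2022; Malladi et al., 2023). Wang et al. (2026) introduced ZO-RGD, which keeps the update on the rank-$r$ manifold, perturbs it in a normalized tangent direction, and retracts by a truncated SVD.

Two hypotheses motivate ZO-RGD. The manifold should be a better search space than redundant factors, and a persistent rank constraint should be better than a per-step one. The existing theory tests neither. It gives first-order stationarity, assumes that the iterates avoid the rank-deficient boundary, and requires a learning rate $O(n^{-2})$ for an $n\times n$ layer.

Our starting point is a diagnostic in the appendix of that paper. In the completed runs that were instrumented, every learned block has condition number at most $1.07$, whatever the task. We show that the random directions alone produce such flat spectra, and that the common singular value acts as a clock which sets the step size. This settles both comparisons in the wide regime. Our contributions are the following.

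1. **Manifold versus factors.** For arbitrary finite-difference scalars, ZO-RGD follows an SVD-free factor recursion (Theorem 1). That recursion is ZO-LoRA with a cube-root AdaGrad step (Proposition 1).
2. **A square-root law.** On losses of low intrinsic dimension, ZO-RGD finds second-order stationary points in $\widetilde O(\eta^{-1/2})$ steps (Theorem 2). MeZO needs $\Omega(\eta^{-1})$ steps at the same learning rate, even on a quadratic.
3. **Persistent versus per-step rank.** ZO-RGD converges globally with $\widetilde O(k)$ evaluations (Corollary 1). Every algorithm needs $\Omega(k)$, and oblivious ones need $\Omega(k^2)$ (Proposition 2).

## 2 RELATED WORK

**Zeroth-order fine-tuning.** Malladi et al. (2023) bound the cost of MeZO by the effective rank of the Hessian, which is $k^2$ in our setting. Low-rank and random-subspace perturbations (Chen et al., 2025; Yu et al., 2025) cannot improve this order, by Proposition 2. Allen et al. (2026) recover approximately low-rank gradients from a number of queries linear in the width. Our bound does not grow with the width.

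**Riemannian optimization on fixed-rank matrices.** Tangent-space methods can converge to nonstationary points of lower rank (Levin et al., 2023). Known remedies add second-order steps or rank reduction (Levin et al., 2023; Olikier et al., 2022). Hou et al. (2020) prove global convergence of randomly initialized Riemannian descent for particular losses, using exact gradients. The sharp threshold for spurious minima is due to McRae and Zhang (2026), and Zhang (2024) shows that projected gradient descent attains it. Our landscape argument in Appendix B.4 is a perturbed version of Zhang's.

**Implicit step sizes and saddle points.** Norm growth is known to act like AdaGrad-Norm (Ward et al., 2020) in scale-invariant networks (Arora et al., 2019). Here the growth comes from the retraction, and the exponent is $1/3$. Ren et al. (2023) escape Euclidean saddle points with two-point estimators and added isotropic noise. We use only the estimator's own noise, which vanishes with the gradient. The two-run coupling in Lemma 4 follows the idea of Jin et al. (2017), and the balance estimate is a stochastic form of the conservation law of Du et al. (2018).

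## 3 PRELIMINARIES

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm.

### 3.1 Zeroth-order optimization

Given a direction $\widetilde\Xi_t$ and a radius $\epsilon_{\rm fd}$, two evaluations give the scalar

$$s_t=\frac{f(X_t+\epsilon_{\rm fd}\widetilde\Xi_t)-f(X_t-\epsilon_{\rm fd}\widetilde\Xi_t)}{2\epsilon_{\rm fd}}.\tag{1}$$

A $T$-step method is *oblivious* if its output lies in the span of a starting point and $T$ directions, all drawn independently of $f$. The coefficients may be arbitrary. MeZO, LOZO and their momentum variants are oblivious.

### 3.2 Fixed-rank manifold geometry

Write a rank-$r$ matrix in $\mathbb R^{n\times n}$ as $X_t=U_tS_tV_t^\top$, where $U_t,V_t$ have orthonormal columns and $S_t$ is symmetric positive definite. If $z_t,w_t\in\mathbb R^{n\times r}$ are fresh standard Gaussian matrices, then

$$\Xi_t=z_tV_t^\top+U_tw_t^\top(I-V_tV_t^\top)$$

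is a standard Gaussian on the tangent space at $X_t$. With $\mathcal H_r$ the rank-$r$ truncated SVD, ZO-RGD is

$$\widetilde\Xi_t=n\,\Xi_t/\|\Xi_t\|,\qquad X_{t+1}=\mathcal H_r\big(X_t-\eta s_t\widetilde\Xi_t\big).\tag{2}$$

It starts from $X_0=n\rho_0U_0V_0^\top$ with $\rho_0>0$ and uniformly random frames. We generate these as $U_0=u_0(u_0^\top u_0)^{-1/2}$ and $V_0=v_0(v_0^\top v_0)^{-1/2}$, with $u_0,v_0$ standard Gaussian.

## 4 THE FACTOR FORM OF ZO-RGD

### 4.1 Problem formulation

The reduction to factors needs no assumption on the loss. For convergence, we model a task that sees a small, unknown part of the layer.

**Assumption 1 (intrinsic dimension).** *The loss is $f(X)=\varphi(A^\top XB)$, where $A,B\in\mathbb R^{n\times k}$ have orthonormal columns. The gradient of $\varphi$ is $L$-Lipschitz, its Hessian is $L'$-Lipschitz, and $\{\varphi\le\varphi(0)+1\}$ lies in the ball of radius $R$ about $0$.*

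For $W=(P;Q)\in\mathbb R^{2k\times r}$, put $F(W)=\varphi(PQ^\top)$. We call $X$ *$\varepsilon$-second-order stationary* if some $W$ satisfies

$$\|A^\top XB-PQ^\top\|\le\varepsilon,\quad \|P^\top P-Q^\top Q\|\le\varepsilon,\quad\|\nabla F(W)\|\le\varepsilon,\quad\nabla^2F(W)\succeq-\varepsilon I.$$

At $\varepsilon=0$, this implies stationarity on the closed set of matrices of rank at most $r$, including at its singular points (Levin et al., 2023).

### 4.2 An SVD-free recursion

**Algorithm 1 (factor recursion).** Start from $(u_0,v_0,\rho_0)$. At step $t$, the iterate is $\bar X_t=\rho_tu_tv_t^\top$ and the direction is $(z_tv_t^\top+u_tw_t^\top)/\sqrt{2r}$. Given a scalar $s_t$, set

$$b_t=\frac{\eta s_t}{\sqrt{2r}},\qquad \rho_{t+1}=\frac{\rho_t+\sqrt{\rho_t^2+4b_t^2}}2,\qquad\tau_t=\frac{b_t}{\rho_{t+1}},$$

$$u_{t+1}=\frac{u_t-\tau_tz_t}{\sqrt{1+\tau_t^2}},\qquad v_{t+1}=\frac{v_t-\tau_tw_t}{\sqrt{1+\tau_t^2}}.$$

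We call $\rho_t$ the *clock* and write

$$h=\eta/(2r),\qquad\gamma_t=h/\rho_t,\qquad x_t=b_t/\rho_t .$$

Since $\rho_{t+1}(\rho_{t+1}-\rho_t)=b_t^2$,

$$\rho_t=(1-\tau_t^2)\rho_{t+1},\qquad \rho_{t+1}-\rho_t=b_t\tau_t,\qquad b_t^2\le\rho_{t+1}^2-\rho_t^2\le2b_t^2.\tag{3}$$

**Proposition 1 (LoRA with a cube-root step).** *Let $s_t$ be the directional derivative of $f$ at $\bar X_t$ along the direction of Algorithm 1. Put $(P_t;Q_t)=\sqrt{\rho_t}(u_t;v_t)$, and let $\zeta_t$ be the derivative of $f(PQ^\top)$ at this point along $(z_t;w_t)$. Then*

$$(P_{t+1};Q_{t+1})=\frac{(P_t;Q_t)-\gamma_{t+1}\zeta_t\,(z_t;w_t)}{\sqrt{1-\tau_t^4}},\qquad \gamma_{t+1}^{-3}=\gamma_t^{-3}+\Big(3+\frac{\tau_t^4}{1-\tau_t^2}\Big)\frac{\zeta_t^2}h .$$

Up to fourth order in the relative step $\tau_t$, this is Euclidean ZO-LoRA with step size $(\gamma_0^{-3}+3h^{-1}\sum_{j\le t}\zeta_j^2)^{-1/3}$. No matrix preconditioner remains.

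## 5 THEORETICAL RESULTS

We first compare ZO-RGD with Algorithm 1, and then give the convergence rate and the lower bounds. The proofs are in Appendices A–C.

**Theorem 1 (Reduction to factors).** *There are absolute constants $c,C>0$ with the following property. Let $0<p<1$ and $\epsilon_n=\sqrt{(r+\log(T/p))/n}$, and assume $\epsilon_n\sqrt T\le c$. Run (2) and Algorithm 1 with the same Gaussian matrices and the same scalars. The scalars may depend arbitrarily on all draws so far, including the current one. For a suitable choice of the frames $U_t,V_t$, with probability at least $1-p$, all $t\le T$ satisfy*

$$\max_{i\le r}\Big|\frac{\sigma_i(X_t)}{n\rho_t}-1\Big|\le C\epsilon_n\sqrt T,\qquad\frac{\|X_t-\bar X_t\|_{\rm op}}{n\rho_t}\le C\epsilon_n\sqrt T\,(1+\Gamma_t),$$

*where $\Gamma_t=\sum_{j<t}x_j^2$. If every $|x_j|\le1$, then $\Gamma_t\le3\log(\rho_t/\rho_0)$.*

The choice of frames does not affect the law of $(X_t)$. Because the scalars are arbitrary, the theorem covers minibatch noise, the smoothed variant ZO-RGD-S, and each square block of a network that shares one scalar.

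**Theorem 2 (Square-root law).** *For all $r,L,L',R,\varepsilon$ there is $h_0>0$ with the following property. Let Assumption 1 hold, let $h=\eta/(2r)\le h_0$ and $\ell=\log(1/h)$, and suppose that*

$$k\le h^{-1/2}\ell^{-40},\qquad h\ell^{40}\le\rho_0\le\sqrt h,\qquad n\ge h^{-60},\qquad\epsilon_{\rm fd}\le h^{30}.$$

*Run ZO-RGD for $T=\lceil h^{-1/2}\ell^{22}\rceil$ steps. With probability at least $1-h^{1/3}$, some $X_t$ with $t\le T$ is $\varepsilon$-second-order stationary, and $f(X_T)\le f(X_t)+\varepsilon$.*

The initial scale may range from about one step to the final size of the update. The proof rests on two facts about the clock. The total decrease of the loss bounds $\sum_tb_t^2/h$, so $\rho_t=O(\sqrt h)$ and the factor step $\gamma_t$ stays above a constant multiple of $\sqrt h$. On the other hand, the clock must keep growing until a second-order stationary point is reached.

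**Corollary 1 (Global convergence).** *Suppose also that $\varphi$ is $\mu$-strongly convex, that its minimizer $X_*$ has rank at most $r_*$ with $1\le r_*\le r$, and that*

$$L/\mu<1+2\sqrt{r/r_*}.$$

*Then, with $h_0$ depending also on $\mu$, we have $\|A^\top X_TB-X_*\|\le\varepsilon$ with probability at least $1-h^{1/3}$. The largest admissible learning rate is $\widetilde\Theta(k^{-2})$, and it uses $\widetilde O(k)$ function values.*

**Proposition 2 (Lower bounds).** *Let $\varphi(M)=\frac12\|M-ab^\top\|^2$, where $a,b$ are independent uniform unit vectors in $\mathbb R^k$. For an output $\widehat X$, the error $\mathbb E\|A^\top\widehat XB-ab^\top\|^2$ is at least*

1. *$1-(T+1)/k^2$ for every oblivious $T$-step method;*
2. *$1-T/k$ for every algorithm that uses $T$ function values.*

These losses satisfy the hypotheses of Corollary 1. On them, MeZO is mean-square stable exactly when $\eta<2/(k^2+2)$, and its mean error contracts by $1-\eta$ per step. Thus ZO-RGD runs at MeZO's learning rate and needs the square root of MeZO's number of steps, both up to logarithms.

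## 6 RELATION TO THE REPORTED EXPERIMENTS

We ran no experiments. The results are consistent with three observations of Wang et al. (2026): flat spectra, insensitivity to the initial scale, and a learning-rate grid shared with MeZO. They also suggest that a comparison of manifold and factor parameterizations should control for the schedule in Proposition 1.

The theorems do not literally cover those runs, which have $T>n$ and a smaller initial scale than Theorem 2 allows. Theorem 2 treats one square block and a deterministic loss. Its exponents for the width and the logarithms are not optimized, and we do not track how $h_0$ depends on $\varepsilon$.

## 7 CONCLUSION

In wide layers, the geometry of ZO-RGD contributes a scalar adaptive step size to factored descent. The persistent rank constraint contributes a quadratic saving in function evaluations over every oblivious method, and no algorithm can save substantially more. Extending the square-root law to minibatch losses and to widths comparable to $k$ remains open.

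## REFERENCES

S. Allen, C. Cherry, A. Eck, S. Becker, and D. McKenzie. Gradient-free optimization for matrix functions. arXiv:2609.03170, 2026.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

Y. Chen, Y. Zhang, L. Cao, K. Yuan, and Z. Wen. Enhancing zeroth-order fine-tuning for language models with low-rank structures. *ICLR*, 2025.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

T. Y. Hou, Z. Li, and Z. Zhang. Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization. arXiv:2012.15467, 2020.

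E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

E. Levin, J. Kileel, and N. Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. *Math. Program.*, 199, 2023.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

G. Olikier, K. A. Gallivan, and P.-A. Absil. Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points. arXiv:2201.03962, 2022.

Z. Ren, Y. Tang, and N. Li. Escaping saddle points in zeroth-order optimization: The power of two-point estimators. *ICML*, 2023.

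X. Wang, X. Wang, Y. Zhang, S. A. Vorobyov, E. Ollila, and J. Chen. Zeroth-order Riemannian optimization on fixed-rank manifolds for LLM fine-tuning. arXiv:2611.10792, 2026. Our description follows the conference submission.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

Z. Yu, P. Zhou, S. Wang, J. Li, M. Tian, and H. Huang. Zeroth-order fine-tuning of LLMs in random subspaces. *ICCV*, 2025.

T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704, 2024.

## A PROOFS FOR THE FACTOR FORM

### A.1 Proof of Proposition 1

We have $\zeta_t=\sqrt{2r\rho_t}\,s_t$. Hence $b_t=h\zeta_t/\sqrt{\rho_t}$ and $\tau_t\sqrt{\rho_t}=\gamma_{t+1}\zeta_t$. The first identity now follows from $\rho_{t+1}=\rho_t/(1-\tau_t^2)$. For the second, divide

$$\rho_{t+1}^3-\rho_t^3=h^2\zeta_t^2\Big(\frac{\rho_{t+1}}{\rho_t}+1+\frac{\rho_t}{\rho_{t+1}}\Big)=h^2\zeta_t^2\Big(3+\frac{\tau_t^4}{1-\tau_t^2}\Big)$$

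by $h^3$. ∎

### A.2 Proof of Theorem 1

In this proof, norms and $O(\cdot)$ terms are spectral and constants are absolute. The frames will be measurable functions of the past, so $U_t^\top z_t$ is a standard $r\times r$ Gaussian. By standard Gaussian singular-value bounds, the following hold with probability at least $1-p$, for all $t<T$:

$$z_t^\top z_t/n=I+O(\epsilon_n),\quad u_0^\top u_0/n=I+O(\epsilon_n),\quad U_t^\top z_t=O(\epsilon_n\sqrt n),\quad [u_0,z_0,\dots,z_{T-1}]=O(\sqrt n).$$

The same bounds hold for $w_t,v_0,V_t$. The rest of the argument is deterministic.

**The core matrix.** Drop the index $t$. Take polar decompositions $(I-UU^\top)z=\widehat UR_z$ and $(I-VV^\top)w=\widehat VR_w$. Then $R_z,R_w=\sqrt n(I+O(\epsilon_n))$ and $\|\Xi\|_{\rm F}^2=2nr(1+O(\epsilon_n))$. Therefore

$$X-\eta s\widetilde\Xi=n\,[U,\widehat U]\,\big(K+O(|b|\epsilon_n)\big)\,[V,\widehat V]^\top,\qquad K=\begin{pmatrix}S/n&-bI\\-bI&0\end{pmatrix}.$$

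Each eigenvalue $\varrho>0$ of $S/n$ gives two eigenvalues of $K$, namely $\varrho^+=(\varrho+\sqrt{\varrho^2+4b^2})/2$ and $-(\varrho^+-\varrho)$. The map $\varrho\mapsto\varrho^+$ is increasing and 1-Lipschitz. So the $r$ largest singular values of $K$ are the numbers $\varrho^+$, and they are separated from the others by $\min\varrho$.

**Singular values.** Let $d_t=\max_i|\sigma_i(X_t)/n-\rho_t|$. Weyl's inequality gives $d_{t+1}\le d_t+C\epsilon_n|b_t|$. By Cauchy–Schwarz and (3),

$$d_t\le C\epsilon_n\sqrt t\,\Big(\sum_{j<t}b_j^2\Big)^{1/2}\le C\epsilon_n\sqrt T\rho_t.$$

This proves the first claim. For small $c$, it also keeps $\min\varrho\ge\rho_t/2$ throughout the induction.

**Frames.** Put $\theta(\varrho)=\frac12\arctan(2b/\varrho)$, $\Theta=\theta(S/n)$ and $\theta=\theta(\rho)$. Then $\tan\theta=\tau$. The leading left and right singular frames of $K$ can both be taken to be $(\cos\Theta;-\sin\Theta)$.

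By the Davis–Kahan theorem, a symmetric perturbation $E$ moves a leading eigenframe by $O(\|E\|/\mathrm{gap})$, up to a rotation. Apply this to the symmetric dilation of $K$. After one common rotation, the leading left and right frames of the perturbed core are within $O(|x|\epsilon_n)$ of $(\cos\Theta;-\sin\Theta)$. Use these frames to define $U_{t+1}$ and $V_{t+1}$. Since the rotation is common, $S_{t+1}$ is symmetric positive definite.

The formula for $\theta(\cdot)$ gives $\Theta=O(|x|)$ and $\Theta-\theta I=O(|x|\epsilon_n\sqrt T)$. Hence $\cos\Theta-\cos\theta\,I=O(x^2\epsilon_n\sqrt T)$. Also $\widehat U=(z/\sqrt n)(I+O(\epsilon_n))+U\,O(\epsilon_n)$. Thus, for some $r\times r$ matrices $E_t,E'_t$,

$$U_{t+1}=U_t(\cos\theta_t\,I+E_t)-\frac{z_t}{\sqrt n}(\sin\theta_t\,I+E_t'),\tag{4}$$

$$\|E_t\|\le C\epsilon_n\big(|x_t|+x_t^2\sqrt T\big),\qquad\|E'_t\|\le C\epsilon_n\sqrt T|x_t|.$$

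The same holds for $V$.

**Accumulation.** Subtract $u_{t+1}/\sqrt n=(u_t\cos\theta_t-z_t\sin\theta_t)/\sqrt n$ from (4) and unroll. Each error is multiplied by a product of cosines, which lies in $[0,1]$. The terms $U_jE_j$ contribute at most $C\epsilon_n\sqrt T(\sqrt{\Gamma_t}+\Gamma_t)$. By the bound on $[z_0,\dots,z_{T-1}]$, the terms $z_jE_j'/\sqrt n$ contribute at most $C(\sum_j\|E_j'\|^2)^{1/2}\le C\epsilon_n\sqrt{T\Gamma_t}$. Hence

$$\|U_t-u_t/\sqrt n\|+\|V_t-v_t/\sqrt n\|\le C\epsilon_n\sqrt T(1+\Gamma_t).$$

The matrix $u_t$ is a combination of $u_0,z_0,\dots,z_{t-1}$ with a unit coefficient vector, so $u_t=O(\sqrt n)$, and likewise for $v_t$. The second claim follows. The last claim follows from $x^2\le3\log\frac{1+\sqrt{1+4x^2}}2$ for $|x|\le1$. ∎

## B CONVERGENCE ANALYSIS OF ZO-RGD

### B.1 Algorithm restatement

Constants $c,C$ now depend only on $r,L,L',R,\varepsilon$. We take $h$ sufficiently small, and $o(1)$ refers to $h\to0$, uniformly under the hypotheses of Theorem 2. An event is *negligible* if its probability is at most $e^{-c\ell^2}$. A union of $\mathrm{poly}(1/h)$ negligible events is negligible. Let $\mathcal F_t$ be the history before $z_t,w_t$ are drawn.

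**Visible variables.** With the frames of Theorem 1, define the $2k\times r$ matrices

$$Y_t=\sqrt n\,(A^\top U_t;B^\top V_t),\qquad Z_t=(A^\top z_t;B^\top w_t),\qquad W_t=\sqrt{\rho_t}\,Y_t.$$

The matrix $Z_t$ is standard Gaussian and independent of $\mathcal F_t$.

**Derivatives.** Write $(P;Q)\circ(P';Q')=\frac12(PQ'^\top+P'Q^\top)$, so that $F(W)=\varphi(W\circ W)$. Let $G=\nabla\varphi(W\circ W)$ and $\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Then

$$\nabla F(W)=\mathcal GW,\qquad\nabla^2F(W)[D,D]=\langle D,\mathcal GD\rangle+\nabla^2\varphi(W\circ W)[2W\circ D,2W\circ D].\tag{5}$$

The last quadratic form has operator norm at most $L\|W\|^2$. Since $\varphi$ has a minimizer in the ball of radius $R$, we have $\|G\|\le L(\|W\circ W\|+R)$. On bounded sets, (5) therefore gives

$$\|\nabla^2F\|_{\rm op}\le C,\qquad\|\nabla^2F(W)\|_{\rm HS}^2\le C(1+k\|W\|^2),\tag{6}$$

$$\|\nabla^2F(W)-\nabla^2F(W')\|_{\rm op}\le C(\|W\|+\|W'\|)\|W-W'\|.\tag{7}$$

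Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of an operator on $\mathbb R^{2k\times r}$. Put

$$g_t=\nabla F(W_t),\qquad y_t=\|\mathcal G_tY_t\|,\qquad q_t=\langle\mathcal G_tY_t,Z_t\rangle,\qquad\Lambda^2=h^{-1/2}\ell^{25}.$$

**Typical draws.** Outside a negligible event, the following hold for all $t<T$:

- the event of Appendix A.2, with $p=e^{-\ell^2}$;
- $\|Y_0\|^2,\|Z_t\|^2\le C(k+\ell^2)\le Ch^{-1/2}\ell^{-40}$;
- $|\langle D,Z_t\rangle|\le\ell\|D\|$ for $D\in\{Y_t,\ g_t,\ \nabla^2F(W_t)g_t\}$;
- $|\langle G_t,Z_t\circ Z_t\rangle|\le C\ell^2\|G_t\|$, since this is a centered Gaussian quadratic form.

In particular,

$$h\Lambda^2\|Z_t\|^2=o(1),\qquad h\ell^2\Lambda^3=o(1).\tag{8}$$

### B.2 Technical lemmas

**Lemma 1 (visible recursion).** *For typical draws, suppose that $\|Y_t\|\le\Lambda$, $\rho_t\le1$ and $F(W_t)\le\varphi(0)+1$. Then $A^\top X_tB=W_t\circ W_t+O(h^{20})$ and, if $t<T$,*

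$$b_t=h\big(q_t+O(h^{20})\big),\qquad Y_{t+1}=\frac{Y_t-\tau_tZ_t}{\sqrt{1+\tau_t^2}}+O(h^{20}).\tag{9}$$

*Proof.* We have $\epsilon_n\sqrt T\le h^{29}$, $\Lambda\le h^{-1/3}$ and $\|G_t\|\le C$. The first claim follows from $S_t/n=\rho_t(I+O(h^{29}))$. By the definition of $\Xi_t$ and the bound on $V_t^\top w_t$,

$$\sqrt{2r}\,A^\top\widetilde\Xi_tB=2Y_t\circ Z_t+O(\epsilon_n\Lambda^2).$$

The finite difference (1) differs from the directional derivative by $O(\epsilon_{\rm fd}\Lambda^4)$. This gives the formula for $b_t$. Since $\rho_t\ge h$, it follows that $|x_t|\le C\ell\Lambda\le h^{-1/3}$. Multiply (4) by $\sqrt nA^\top$, and its counterpart for $V$ by $\sqrt nB^\top$, to obtain the formula for $Y_{t+1}$. ∎

**Lemma 2 (energy and clock).** *Outside a negligible event, the hypotheses of Lemma 1 hold for all $t\le T$, and:*

1. *$\rho_t\le C\sqrt h$, and $F(W_{t'})\le F(W_t)+o(1)$ for $t\le t'\le T$;*
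2. *$W_t=(P_t;Q_t)$ satisfies $\|P_t^\top P_t-Q_t^\top Q_t\|=o(1)$ and $\|W_t\|\le C$;*
3. *$\sum_{t<T}\min\{\gamma_t^2y_t^2,1\}\le C\ell^2$;*
4. *$y_{t+1}\ge(1-0.6\tau_t^2-C\gamma_t\ell^2)\,y_t-h^{10}$ for $t<T$.*

*Proof.* The hypotheses hold at $t=0$, because $\|W_0\|=o(1)$. Assume that they hold up to time $t$. Then $|b_j|\le Ch\ell\Lambda$ for $j\le t$. By (3),

$$\rho_{t+1}\le\sqrt h\,\ell^{O(1)},\qquad\sum_{j\le t}\tau_j^2\le\log(\rho_{t+1}/\rho_0)\le\ell,\qquad\sum_{j\le t}|b_j||\tau_j|^3\Lambda^2=o(1).\tag{10}$$

*Size of $Y$.* Let $\widetilde Y=(Y-\tau Z)/\sqrt{1+\tau^2}$. If $\|Y\|^2\le2\|Z\|^2$, then $\|\widetilde Y\|^2\le3\|Z\|^2$. Otherwise

$$(1+\tau^2)(\|\widetilde Y\|^2-\|Y\|^2)\le2\ell|\tau|\|Y\|-\tfrac12\tau^2\|Y\|^2\le2\ell^2.$$

Hence $\|Y_{t+1}\|^2\le C(k+\ell^2)+3\ell^2T\le\Lambda^2$.

*Part 1.* By (3) and (9),

$$W_{j+1}\circ W_{j+1}-W_j\circ W_j=\frac{b_j}{1+\tau_j^2}\big(-2Y_j\circ Z_j+\tau_jZ_j\circ Z_j+\tau_j^3Y_j\circ Y_j\big)+O(h^{19}).\tag{11}$$

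Apply the smoothness inequality for $\varphi$, and let $e_j=|b_j||\tau_j|^3\Lambda^2$. This gives

$$F(W_{j+1})-F(W_j)\le-\tfrac12hq_j^2+C\ell^2(\rho_{j+1}-\rho_j)+Ch^2q_j^2\Lambda^2\|Z_j\|^2+C(e_j+e_j^2)+h^{18}.$$

By (8), the third term is at most $hq_j^2/4$. By (10), the other positive terms sum to $o(1)$. So over any range of steps, $F$ changes by at most $-\frac14\sum hq_j^2+o(1)$. This closes the induction and proves near-monotonicity. Since $\varphi(0)-\min\varphi\le C$, we also get $\sum_jb_j^2\le Ch$. Then (3) gives $\rho_t\le C\sqrt h$.

*Part 2.* Let $\Omega=\mathrm{diag}(I_k,-I_k)$, and fix a symmetric $r\times r$ matrix $S$ of unit norm. Identity (11) also holds with $\circ$ replaced by the symmetric bilinear form $\langle\Omega YS,Z\rangle$. Its second and third terms sum to at most $\rho_T\max_j\|Z_j\|^2+\sum_je_j=o(1)$.

For the first term, note that $\langle\Omega YS,\mathcal GY\rangle=0$ by the symmetry of $S$. So, given $\mathcal F_j$, the Gaussian $\langle\Omega Y_jS,Z_j\rangle$ is independent of $q_j$. The coefficient $b_j/(1+\tau_j^2)$ is a 2-Lipschitz function of $b_j$, so we may evaluate it at $hq_j$ with total error $o(1)$. The resulting sum is a martingale with conditionally Gaussian increments, whose variances sum to at most $Ch\Lambda^2$. The exponential martingale inequality bounds all its partial sums by $C\ell\sqrt h\Lambda=o(1)$ outside a negligible event.

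Letting $S$ range over a basis proves the balance estimate. Boundedness follows from $\|W^\top W\|^2=\|P^\top P-Q^\top Q\|^2+4\|PQ^\top\|^2$.

*Part 3.* We have $\log(\rho_{t+1}/\rho_t)\ge c\min\{x_t^2,1\}$, so $\sum_t\min\{\gamma_t^2q_t^2,1\}\le C\ell$. Given $\mathcal F_t$, the variable $q_t$ is $N(0,y_t^2)$. Hence

$$\mathbb E\big[e^{-\min\{\gamma_t^2q_t^2,1\}}\mid\mathcal F_t\big]\le e^{-c\min\{\gamma_t^2y_t^2,1\}}.$$

Apply Markov's inequality to the associated exponential supermartingale.

*Part 4.* Drop the index $t$ and the errors in (9), whose total effect is below $h^{10}$. Let $\widetilde W=W-\sqrt\rho\,\tau Z$. We have $\sqrt\rho|\tau|\le\gamma\ell\|g\|$, $\|g\|\le C\sqrt\rho\Lambda$ and $\|W\|,\|\widetilde W\|\le2\sqrt\rho\Lambda$. Expand $\nabla F(\widetilde W)$ using (7), and take the inner product with $g/\|g\|$. By (8),

$$\|\nabla F(\widetilde W)\|\ge\|g\|\big(1-C\gamma\ell^2-C\gamma\ell^2h\Lambda^2\|Z\|^2\big)\ge\|g\|(1-C\gamma\ell^2).$$

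The next iterate is $(1-\tau^4)^{-1/2}\widetilde W$. This rescaling changes $G$ by at most $C|b||\tau|^3\Lambda^2$. Since $|b|\le h\ell y$,

$$y_{t+1}\ge(1+\tau^2)^{-1/2}(1-C\gamma\ell^2)\,y-Ch\ell\Lambda^3\tau^2y.$$

Conclude by (8) and $(1+\tau^2)^{-1/2}\ge1-\tau^2/2$. ∎

**Lemma 3 (sums along random directions).** *Let $N$ be a fixed symmetric operator, and let $A_j$ be fixed contractions commuting with $N$. Let $c_j$ be $\mathcal F_{j+1}$-measurable scalars with $\mathbb E[|c_j|^p\mid\mathcal F_j]^{1/p}\le\bar c\sqrt p$ for all $p\ge2$. Then $\|\mathbb E[c_jZ_j\mid\mathcal F_j]\|\le2\bar c$. For a sum of at most $J$ terms, outside a negligible event,*

$$\Big\|N\sum_jA_j\big(c_jZ_j-\mathbb E[c_jZ_j\mid\mathcal F_j]\big)\Big\|\le C\ell^4\,\bar c\,\sqrt J\,\|N\|_{\rm HS}.$$

*Proof.* The first bound is Cauchy–Schwarz against a unit linear functional of $Z_j$. By Hölder's inequality, each summand $d_j$, including the factor $N$, has $L^p$ norm at most $Cp\bar c\|N\|_{\rm HS}$. Burkholder's inequality (1988) for Hilbert-space martingales gives $\|\sum d_j\|_{L^p}\le(p-1)(\sum\|d_j\|_{L^p}^2)^{1/2}$. Apply Markov's inequality with $p=\ell^2$. ∎

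When a bound on $c_j$ is known only on some event, we apply the lemma after setting $c_j=0$ wherever that bound fails. This leaves the sum unchanged on the event.

Call a time $t$ *active* if $\gamma_ty_t^2\ge\ell^{-14}$.

**Lemma 4 (negative curvature restarts the clock).** *Let $a$ be a stopping time with $y_a\ge h$ and $\lambda_{\min}(\nabla^2F(W_a))=-\lambda\le-\varepsilon$. Put $J=\lceil\ell^2/(\gamma_a\lambda)\rceil$ and assume $a+J\le T$. Let $\mathcal S$ be the event that the draws are typical, the conclusions of Lemma 2 hold, and no time in $[a,a+J]$ is active. Then $\mathbb P(\mathcal S\mid\mathcal F_a)\le C\sqrt h$.*

*Proof.* Condition on $\mathcal F_a$ and relabel $a$ as $0$. Write $\rho,\gamma,H$ for the clock, the step size and the Hessian at that time. We may assume that the bounds of Lemma 2 hold there, so $c\sqrt h\le\gamma\le\ell^{-40}$. Let $e$ be a unit eigenvector of $H$ with eigenvalue $-\lambda$. Define

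$$m=1+\gamma\lambda,\qquad\nu=2\ell^{-6},\qquad\delta=(1+\gamma/\sqrt h)^{-1/2},\qquad N=(H^2+\delta^2I)^{1/2},$$

and $\|D\|_N=\|ND\|$. Then $\|I-\gamma H\|_{\rm op}\le m$, $\|N\|_{\rm op}\le C$ and $\gamma J\le C\ell^2$. The weight $\delta$ discounts directions of small curvature, in which the noise is large while $\gamma k\gg1$.

**Step 1: the run stays close to $W_0$.** On $\mathcal S$, inactivity gives $|x_t|\le\nu\sqrt\gamma$. Since $x=\tau/(1-\tau^2)$, we can write (9) as

$$W_{t+1}=\alpha(x_t)W_t-\sqrt{\rho_t}\,\beta(x_t)Z_t+O(h^{19}),\tag{12}$$

$$x_t=h\rho_t^{-3/2}\langle g_t,Z_t\rangle+O(h^{19}),\qquad\log\rho_{t+1}=\log\rho_t+\omega(x_t).\tag{13}$$

Here $\alpha=(1-\tau^4)^{-1/2}$, $\beta=\tau\alpha$ and $\omega=-\log(1-\tau^2)$. For $|x|\le1$, their derivatives satisfy $|\dot\alpha|\le C|x|^3$, $|\dot\beta-1|\le Cx^2$ and $|\dot\omega|\le C|x|$. In particular, $\rho_t=\rho(1+O(\nu^2\ell^2))$.

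From $\gamma\rho=h$, Lemma 2, (6) and the bound on $k$, we obtain

$$\rho/\gamma\le C\delta^2,\qquad\rho k\le C\ell^{-40}\delta^2,\qquad\gamma\|W_t\|\le C\delta,$$

$$\gamma\|N\|_{\rm HS}^2\le C(\gamma+h\Lambda^2k+\sqrt h\,k)\le C\ell^{-15}.\tag{14}$$

Sum (12) and apply Lemma 3 with the identity operator and $\bar c=C\nu\sqrt{\rho\gamma}$. Outside a negligible event, all $t\le J$ satisfy

$$\|W_t-W_0\|\le C\nu\big(\ell^2\sqrt{\rho/\gamma}+\ell^5\sqrt{\rho k}\big)+C\nu^4\ell^2\delta+h^{18}\le C\nu\ell^2\delta.\tag{15}$$

By (7), the Hessian differs from $H$ by at most $C\nu\ell^2\delta$ on this ball. So (5) gives $\|W_t\|_N\le\|g_t\|+L\|W_t\|^3+2\delta\|W_t\|$. Now use $\|g_t\|\le C\sqrt{\rho/\gamma}$, $\|W_t\|\le2\sqrt\rho\Lambda$ and $\delta\le h^{1/4}\gamma^{-1/2}$:

$$\gamma^{3/2}\|W_t\|_N\le C\sqrt\rho\,\big(\gamma+h\Lambda^3+\gamma h^{1/4}\Lambda\big)\le C\sqrt\rho.\tag{16}$$

**Step 2: a comparison run.** We define a second run, marked by primes, and put $D_t=W_t-W_t'$.

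*Case I: $|\langle g_0,e\rangle|\le\|g_0\|/2$.* Let $\tilde e$ be the normalized component of $e$ orthogonal to $g_0$, so $\langle\tilde e,e\rangle\ge\sqrt3/2$. The second run of ZO-RGD uses the same randomness, except that $\xi=\langle Z_0,\tilde e\rangle$ is replaced by an independent copy $\xi'$. Given the shared randomness, $\mathcal S$ and $\mathcal S'$ are independent and equally likely. Hence

$$\mathbb P(\mathcal S)^2\le\mathbb P(\mathcal S\cap\mathcal S').$$

Both runs have the same $q_0$. So $D_1=\bar D_1+O(h^{19})$, where $\bar D_1=-\sqrt\rho\,\beta(\gamma q_0)(\xi-\xi')\tilde e$. Put

$$t_0=1,\qquad K=\|\bar D_1\|,\qquad g_*=0,\qquad\bar D_t=(I-\gamma H)^{t-1}\bar D_1.$$

With probability at least $1-Ch$, we have $|q_0|\ge hy_0$ and $|\xi-\xi'|\ge h$. On $\mathcal S$, these give $K\ge h^5$.

*Case II: $|\langle g_0,e\rangle|>\|g_0\|/2$.* Use the frozen run $W_t'=W_0$, $g_t'=0$, $x_t'=0$, $\rho_t'=\rho_t$, and let $\mathcal S'=\mathcal S$. It satisfies (12) and the first equation of (13). Put

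$$t_0=0,\qquad K=\|g_0\|\ge h^5,\qquad g_*=g_0,\qquad\bar D_t=-\gamma\sum_{j<t}(I-\gamma H)^jg_0.$$

In both cases,

$$\bar D_{t+1}=(I-\gamma H)\bar D_t-\gamma g_*,\qquad\|\bar D_t\|_N\le CKm^t,\qquad|\langle\bar D_J,e\rangle|\ge cKm^J.$$

**Step 3: the difference follows the linear recursion.** We claim that on $\mathcal S\cap\mathcal S'\cap\{K\ge h^5\}$, outside a negligible event,

$$\|D_t-\bar D_t\|_N\le Km^t/\ell\qquad(t_0\le t\le J).\tag{17}$$

This holds at $t_0$. Assume it for all $j<t$, and put $\Delta g_j=g_j-g_j'$. By (15), applied to both runs,

$$\|\Delta g_j-g_*-HD_j\|\le C\nu\ell^2\delta\|D_j\|\le C\nu\ell^2Km^j,\qquad\|\Delta g_j\|\le CKm^j.$$

Outside a negligible event, $|\langle\Delta g_j,Z_j\rangle|\le C\ell Km^j$. Let $\chi_j=\log(\rho_j/\rho_j')$, which is zero in Case II. Then $\chi_{t_0}=O(h^{19})$, and (13) gives

$$|x_j-x_j'|\le C\ell\gamma Km^j/\sqrt\rho+C\nu\sqrt\gamma\,|\chi_j|,\qquad|\chi_{j+1}|\le|\chi_j|+C\nu\sqrt\gamma\,|x_j-x_j'|.$$

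We have $\nu^2\gamma J=o(1)$ and $\gamma\sum_{i<j}m^i\le Cm^j$. Gronwall's inequality therefore yields

$$|\chi_j|\le C\nu\ell\sqrt{\gamma/\rho}\,Km^j,\qquad|x_j-x_j'|\le C\ell\gamma Km^j/\sqrt\rho.$$

Define $c_j=\gamma\langle\Delta g_j,Z_j\rangle-\sqrt{\rho_j}\beta(x_j)+\sqrt{\rho_j'}\beta(x_j')$. By (13) and the bound on $\dot\beta$,

$$|c_j|\le C\big(\nu^2\ell^2\gamma|\langle\Delta g_j,Z_j\rangle|+\nu\sqrt{\rho\gamma}\,|\chi_j|+\nu^2\gamma\sqrt\rho\,|x_j-x_j'|+h^{19}\big)\le C\nu^2\ell^3\gamma Km^j.$$

Subtract the two copies of (12). The difference $D_{j+1}-(I-\gamma H)D_j+\gamma g_*$ is the sum of the six terms in the table below. Multiply each term by $(I-\gamma H)^{t-1-j}$ and sum over $t_0\le j<t$. The table bounds the $N$-norm of each sum in units of $Km^t$. Lemma 3 is applied conditionally on the history of both runs up to time $t_0$, with $A_j=((I-\gamma H)/m)^{t-1-j}$ and scalars divided by $Km^j$.

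| Term | Bound | Reason |
|---|---|---|
| $-\gamma(\Delta g_j-g_*-HD_j)$ | $C\nu\ell^4$ | triangle inequality |
| $-\gamma(\langle\Delta g_j,Z_j\rangle Z_j-\Delta g_j)$ | $C\ell^{-5/2}$ | Lemma 3 with $\bar c=C\gamma$, and (14) |
| $c_jZ_j$ | $C\nu^2\ell^5$ | Lemma 3 with $\bar c=C\nu^2\ell^3\gamma$, and (14) |
| $(\alpha(x_j)-1)D_j$ | $C\nu^4\ell^2$ | bound on $\dot\alpha$ |
| $(\alpha(x_j)-\alpha(x_j'))W_j'$ | $C\nu^3\ell^3$ | bound on $\dot\alpha$, and (16) |
| $O(h^{19})$, including the error at $t_0$ | $h$ | $K\ge h^5$ |

The total is $O(\ell^{-2})$, which is below $1/\ell$. This proves (17).

**Step 4: contradiction.** Since $|\langle D,e\rangle|\le\|D\|_N/\lambda$, (17) gives

$$\|D_J\|\ge cKm^J\ge ch^5e^{\ell^2/2}.$$

This contradicts $\|W_J\|,\|W_J'\|\le C$. Hence $\mathbb P(\mathcal S\cap\mathcal S')\le Ch$, and the lemma follows in both cases. ∎

### B.3 Proof of Theorem 2

Work on the event of Lemma 2. By Lemmas 1 and 2, it suffices to find $t\le T$ with $\|g_t\|\le\varepsilon$ and $\nabla^2F(W_t)\succeq-\varepsilon I$. Call such a time *successful*.

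**Initialization.** If $\|\nabla\varphi(0)\|_{\rm op}<\varepsilon/2$, then time $0$ is successful, by (5) and $\|W_0\|=o(1)$. Otherwise, let $e$ be a unit eigenvector of $\nabla^2F(0)$ with eigenvalue at least $\varepsilon/2$. Up to an error $O(h^{20})$, $Y_0$ is the standard Gaussian matrix $(A^\top u_0;B^\top v_0)$. On the ball $\|Y\|^2\le C(k+\ell^2)$, the function

$$Y\mapsto\langle\nabla F(\sqrt{\rho_0}\,Y),e\rangle/\sqrt{\rho_0}$$

has derivative at least $\varepsilon/4$ along $e$. Conditioning on the other coordinates shows that $y_0\ge h$ with probability at least $1-Ch$.

**Cycles.** We divide time into cycles, each beginning at a stopping time $a$ with $y_a\ge h$. Suppose that $a$ is not successful. If $\|g_a\|>\varepsilon$, then $a$ is active, because $\gamma_ay_a^2=h\|g_a\|^2/\rho_a^2\ge c$. Otherwise, Lemma 4 supplies an active time within $C\ell^2/\sqrt h$ steps, except with probability $C\sqrt h$.

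Let $a'$ be the first active time from $a$ on. End the cycle after $J'=\lceil1/(\gamma_{a'}\ell^3)\rceil$ further steps, or earlier if the clock exceeds $2\rho_{a'}$. Before the last of these steps, (3) gives $\sum\tau_t^2\le\log2$. Activity gives $y_{a'}\ge1$. By Lemma 2(4), $y_t\ge y_{a'}/3$ until the last step is taken, and $y_t\ge y_{a'}/10\ge h$ after it. So the next cycle can begin.

**Counting.** The clock can double only $O(\ell)$ times. A cycle in which it does not double contributes at least

$$J'\gamma_{a'}\ell^{-14}/36\ge\ell^{-17}/36$$

to the sum in Lemma 2(3). So fewer than $M=\lceil C\ell^{19}\rceil$ cycles can be completed by time $T$.

Each cycle lasts at most $C\ell^2/\sqrt h$ steps, so $M$ cycles fit within $T$ steps. Therefore one of the first $M$ cycles begins at a successful time, unless an application of Lemma 4 fails. The total failure probability is at most $CM\sqrt h+Ch+e^{-c\ell^2}\le h^{1/3}$. ∎

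### B.4 Proof of Corollary 1

Apply Theorem 2 with accuracy $\varepsilon'$. In this proof, $o(1)$ refers to $\varepsilon'\to0$, uniformly in $k$ and $\varphi$. Let $(P;Q)$ be the resulting factors. By the identity at the end of the proof of Lemma 2(2), they are bounded independently of $\varepsilon'$. Put $X=PQ^\top$ and $G=\nabla\varphi(X)$. Then $GQ$ and $G^\top P$ are $o(1)$.

We show that $\|G\|_{\rm op}=o(1)$. Suppose instead that it stays bounded away from zero along a sequence of instances.

Let $a,b$ be top singular vectors of $G$, and let $x$ be a unit bottom eigenvector of $P^\top P$. Then $\langle a,Px\rangle=o(1)$. Balance gives $\|Px\|^2,\|Qx\|^2\le\sigma_r(X)+o(1)$. Evaluating (5) on $D=(ax^\top;-bx^\top)$ yields

$$\|G\|_{\rm op}\le L\sigma_r(X)+o(1).\tag{18}$$

Put $E=\frac{L+\mu}{2L\mu}G$ and $\vartheta=\frac{L-\mu}{L+\mu}$. The standard inequality

$$(L+\mu)\langle G,X-X_*\rangle\ge\|G\|^2+L\mu\|X-X_*\|^2$$

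is equivalent to $\|X-E-X_*\|\le\vartheta\|E\|$. Both $X^\top E$ and $XE^\top$ are $o(1)$. So, up to $o(1)$, we have $\|X-E\|^2=\|X\|^2+\|E\|^2$, and the top $r_*$ singular values of $X-E$ are the top $r_*$ values in the merged lists of $X$ and $E$. Suppose that $j$ of them come from $E$. The Eckart–Young theorem gives

$$(r-r_*+j)\,\sigma_r(X)^2+(1-\vartheta^2)\|E\|^2\le\sum_{i\le j}\sigma_i(E)^2+o(1).$$

The case $j=0$ forces $E=o(1)$, which we excluded. For $j\ge1$, we obtain $(r-r_*+j)\sigma_r(X)^2\le j\vartheta^2\|E\|_{\rm op}^2+o(1)$. Since $(r-r_*+j)/j\ge r/r_*$,

$$L\sigma_r(X)\le\tfrac12(L/\mu-1)\sqrt{r_*/r}\;\|G\|_{\rm op}+o(1).$$

The coefficient is less than one, which contradicts (18).

Finally, $\mu\|X-X_*\|^2\le\langle G,X-X_*\rangle\le\sqrt{2r}\,\|G\|_{\rm op}\|X-X_*\|$, so $X-X_*=o(1)$. Theorem 2 then gives $f(X_T)\le\min\varphi+o(1)$, and strong convexity gives the error bound. Choosing $h^{-1/2}\ell^{-40}=k$ for large $k$ gives $T=O(k\log^{62}k)$. ∎

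## C PROOF OF PROPOSITION 2

For an oblivious method, $A^\top\widehat XB$ lies in a subspace of $\mathbb R^{k\times k}$ of dimension at most $T+1$ that is independent of $a,b$. Every fixed matrix $E$ satisfies $\mathbb E\langle ab^\top,E\rangle^2=\|E\|^2/k^2$. So the projection of $ab^\top$ onto that subspace has expected squared norm at most $(T+1)/k^2$. This proves the first bound.

For the second, reveal $A$, $B$ and $b$ to the algorithm and fix its internal randomness. Since $\|ab^\top\|=1$, each function value is one linear measurement of $a$. We may assume that $T<k$ and that the measurement vectors are orthonormal. By rotational invariance, the answers have the law of the first $T$ coordinates of a uniform unit vector, even when the vectors are chosen adaptively. Given the answers, the unmeasured component of $a$ has mean zero, and its expected squared norm is $1-T/k$. Every estimate of $a$ therefore has mean squared error at least $1-T/k$. The claim follows from $\|A^\top\widehat XB-ab^\top\|\ge\|A^\top\widehat XBb-a\|$. ∎
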